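# Twin Federations: Exact Limits of Noise Calibration for Federated Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that receives normalized class prototypes has to decide how much of their disagreement is real and whether several prototypes per class are worth keeping. FedNASC bases both decisions on one split-half noise statistic per client. We ask what a better noise statistic could achieve. We answer for all rotation-invariant statistics at once, by letting each client upload the entire Gram matrix of its $n$ features. A differential identity on the rotation group produces *twin federations*, whose messages have exactly the same law. With unlimited clients and feature means of norm at least $r$, the minimax error for dispersion near $D$ is asymptotic to $\frac{1-r^2}{r^2n}\sqrt{D(1-D)}$. The split-half scalar attains this constant when it rescales the prototype, so no richer invariant statistic improves it. The value of a prototype bank can be almost entirely hidden. In dimension 768, at any calibrated score up to $1/2$, there are twins for large $n$ in which eight prototypes remove over 96% of the representation error in one federation and under 1% in the other. We also determine, at every score, the exact asymptotic ambiguity in the share of dispersion carried by a subspace.

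## 1 Introduction

Class prototypes summarize a client's features cheaply, but a prototype built from few examples is noisy. FedNASC (Anonymous, 2027) therefore attaches to each prototype the disagreement between two halves of the local sample. The server subtracts the resulting noise floor from the observed dispersion. It then converts the excess into a score, which sets the capacity of a prototype bank.

One scalar may seem a poor description of noise. A client could also send bootstrap quantiles, jackknife variances, or the spectrum of its sample covariance. Would some statistic of this kind let a server with enough clients recover the true dispersion, or the true benefit of a larger bank?

We show that none would. All these statistics are functions of the local Gram matrix. That matrix describes the shape of the feature cloud, but not how the cloud is turned around its prototype. A change in this orientation can be cancelled exactly by a change in the population of clients.

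We make three contributions.

- We construct federations with identical message laws at every support $n$. They can be built from Fisher–Bingham feature laws, so smoothness does not remove the obstruction.
- We find the exact minimax constant for dispersion, with and without noise statistics. Multiplicative use of the split-half scalar is optimal, whereas subtraction is not.
- We show that the multi-prototype gain is not identified. At score $s$, the share of dispersion in a subspace is ambiguous by exactly $\min\{1,(1-s)/s\}$ in the worst case.

## 2 Related Work

**Split-half calibration.** The closest result is Theorem 1 of Anonymous (2027). It bounds the bias of subtraction by $O(\nu D)+O(\nu^{3/2})$, where $\nu$ is the prototype noise, assuming that the radial–tangent covariance is negligible. We drop that assumption and prove matching upper and lower bounds over all server rules. Multiplicative correction for attenuation is due to Spearman (1904). Varshney (2026), Kutlu (2026), and Maier et al. (2026) analyze particular reliability corrections for cosine similarity, representation alignment, and noise ceilings. Our estimator is a first-order Spearman correction, and what is new is its optimality.

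**Debiasing and aggregation.** With access to the observations, smooth functionals can be debiased to high order (Koltchinskii & Li, 2023; Chang & Kuchibhotla, 2026). Our limits come from the message format. In distributed PCA, Garber et al. (2017) prove lower bounds for specific rules that average normalized local estimates. Ours apply to every rule and allow arbitrary invariant side information.

**Identification from summaries.** Unreported within-study correlations are a familiar problem in multivariate meta-analysis (Riley, 2009). The exchange of within-group for between-group covariance in a linear Gaussian model is folklore, and it guides Theorem 2. A recent preprint (arXiv:2612.32361) studies when summaries of scalar outcomes identify moments of a random effect. On the sphere, the Gram matrix is statistically dependent on the prototype's error, so the Gaussian exchange does not give equal message laws. We obtain exact equality from an identity analogous to the range condition of John (1938) for the X-ray transform. We know of no earlier lower bound for these messages.

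## 3 Methodology

### 3.1 Problem Formulation

Fix a class, an encoder, a dimension $d\ge3$, and $r\in(0,1)$. A client is a law $P$ on $\mathbb S^{d-1}$ with mean $m$, covariance $\Sigma$, and $\rho=\|m\|\ge r$. Its direction is $\mu=m/\rho$. A *federation* $\Phi$ is a distribution over clients. Its dispersion and relative $M$-prototype gain are

$$
D(\Phi)=1-\|\mathbb E\mu\|^2,\qquad
\Gamma_M(\Phi)=1-\frac{\min_{b_1,\dots,b_M}\mathbb E\min_j\|\mu-b_j\|^2}{D(\Phi)}.
$$

These are the many-client limits of FedNASC's $D_c^\star$ and $1-E_M^\star/E_1^\star$ at equal supports. The matrix $C=\operatorname{Cov}(\mu)$ has trace $D$. A subspace $\mathcal V$ with orthogonal projection $\Pi_{\mathcal V}$ carries the share $\operatorname{sh}_{\mathcal V}(\Phi)=\operatorname{tr}(\Pi_{\mathcal V}C)/D$ of the dispersion.

### 3.2 Client-Side Messages

We draw $K$ clients independently from $\Phi$. Each draws $n\ge2$ independent features $X_1,\dots,X_n$ from its law and uploads

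$$
p=\operatorname{Norm}(\bar X),\qquad G=(\langle X_i,X_j\rangle)_{i,j\le n},
$$

where $\operatorname{Norm}(v)=v/\|v\|$ and $\operatorname{Norm}(0)=0$. Every statistic that is invariant under a common orthogonal transformation of the features is a function of $G$. This includes, for every split into halves of sizes $n_a=\lfloor n/2\rfloor$ and $n_b=\lceil n/2\rceil$, the FedNASC statistic

$$
\widehat\nu=\frac{2n_an_b}{n^2}\big(1-\langle p^{(a)},p^{(b)}\rangle\big),
$$

where $p^{(a)},p^{(b)}$ are the prototypes of the halves.

Two federations are *twins at support $n$* if they give $(p,G)$ the same law. No number of clients can distinguish twins.

### 3.3 Server-Side Calibration

As $K\to\infty$, FedNASC's raw dispersion, noise floor, and score (without its numerical stabilizer) become

$$
\widetilde D=1-\|\mathbb Ep\|^2,\qquad N=\mathbb E\widehat\nu,\qquad
s(\Phi)=\frac{[\widetilde D-N]_+}{[\widetilde D-N]_++N}.
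$$

We compare subtraction with a rescaled estimator that uses the same uploads:

$$
\widehat D=1-\frac1{K(K-1)}\sum_{i\ne j}\langle q_i,q_j\rangle,\qquad q_i=(1+\widehat\nu_i/2)\,p_i. \tag{1}
$$

For an interval $I\subset[0,1]$, define

$$
\mathfrak R_n^{\rm gram}(I)=\inf_K\ \inf_{\widehat D}\ \sup_{\Phi:\,D(\Phi)\in I}\mathbb E|\widehat D-D(\Phi)|,
$$

where $\widehat D$ ranges over all estimators based on the $K$ messages. Define $\mathfrak R_n^{\rm proto}(I)$ in the same way for a server that sees only the prototypes.

## 4 Theoretical Analysis

Put $\kappa=(1-r^2)/(2r^2)$. A *Fisher–Bingham law* has density proportional to the exponential of a polynomial of degree at most two. Appendix A contains all proofs.

**Theorem 1 (Exact calibration limits).** *If $I$ has nonempty interior, then*

$$
\lim_{n\to\infty}n\,\mathfrak R_n^{\rm gram}(I)=\kappa\sup_{D\in I}2\sqrt{D(1-D)},
$$

$$
\lim_{n\to\infty}n\,\mathfrak R_n^{\rm proto}(I)=\kappa\sup_{D\in I}\sqrt{(1-D)(1+3D)}.
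$$

*The first limit is attained by (1), and it is unchanged if all clients are known to be Fisher–Bingham. Moreover, $\mathfrak R_n^{\rm gram}(I)\ge c(r,I)/n$ for every $n\ge2$, with $c(r,I)>0$.*

Noise statistics therefore help greatly near consensus. Over $I=[0,1]$, however, the entire Gram matrix reduces the minimax error only by the factor $\sqrt3/2$. Subtraction can have asymptotic bias $\frac\kappa n(D+\sqrt{4D-3D^2})$ in absolute value (Remark 6), which exceeds the optimum at every $D\in(0,1)$.

*Table 1: The formulas above, in units of $\kappa/n$.*

| $D$ | 0.01 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Best rule, prototypes only | 1.010 | 1.082 | 1.146 | 1.118 |
| Subtraction (lower bound) | 0.209 | 0.708 | 1.151 | 1.618 |
| Best rule with $G$, attained by (1) | 0.199 | 0.600 | 0.866 | 1.000 |

Let $\varepsilon_M$ be the least mean squared error of an $M$-level quantizer of a standard normal variable. Put $\alpha(s)=\min\{1,(1-s)/s\}$.

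**Theorem 2 (Hidden multi-prototype gain).** *Fix $s\in(0,1)$. Call a sequence $(\Phi_n,\Phi_n')$ of twins at support $n$ admissible if their common score tends to $s$ and their common noise floor satisfies $\liminf nN>0$.*

*(a) There is an admissible sequence with Fisher–Bingham clients such that, for every $M$,*

$$
\lim_n\Gamma_M(\Phi_n)\ge(1-\varepsilon_M)\,\alpha(s),\qquad
\lim_n\Gamma_M(\Phi_n')\le\frac{M-1}{d-2}.
$$

*For a fixed line $\mathcal V$, it also satisfies $\operatorname{sh}_{\mathcal V}(\Phi_n)\to\alpha(s)$ and $\operatorname{sh}_{\mathcal V}(\Phi_n')\to0$.*

*(b) Every admissible sequence satisfies*

$$
\limsup_n\ \sup_{\mathcal V}\,|\operatorname{sh}_{\mathcal V}(\Phi_n)-\operatorname{sh}_{\mathcal V}(\Phi'_n)|\le\alpha(s).
$$

Thus twins can place asymptotically all of their dispersion in orthogonal subspaces if and only if $s\le1/2$.

FedNASC uses $d=768$ and at most eight prototypes. Since $\varepsilon_8\approx0.0345$ (Max, 1960), the limiting gains for $s\le1/2$ are at least 96.5% and at most 0.92%. Every capacity rule based on these messages treats the two federations alike.

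The missing information is present on the clients. Two classical devices recover it: cross-covariance of repeated measurements, as in Stringer et al. (2019), and the half-sample jackknife of Quenouille (1949).

**Proposition 3 (Uploading the halves).** *In nuclear norm,*

$$
\|\operatorname{Cov}(p^{(a)},p^{(b)})-C\|_{\rm nuc}=O(\sqrt D/n+n^{-2}).
$$

*Estimator (1) with $q=2p-\frac12(p^{(a)}+p^{(b)})$ has bias $O(n^{-3/2})$. The constants depend only on $r$.*

The twins in Theorem 2 have $D\asymp1/n$. With enough clients, the half-prototypes therefore recover all their subspace shares up to $o(1)$.

## 5 Conclusion

Among invariant noise statistics, one split-half scalar is already minimax optimal for the amount of dispersion. No such statistic determines the directions of that dispersion or the gain from a bank. The remedy is to send additional vectors, such as the two half-prototypes.

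These are worst-case results for a fixed encoder, and the sharp constants are asymptotic in $n$. The extremal clients have nearly rank-one covariance. The results concern representation error and do not predict classification accuracy on a particular benchmark.

## A Proofs

**Relation to the main-text results.** Section A.1 gives the moment expansions. Section A.2 proves the upper bounds and the prototype-only lower bound of Theorem 1. Section A.3 constructs twins, which Section A.4 uses to finish Theorem 1. Sections A.5 and A.6 prove Proposition 3 and Theorem 2.

### A.1 Preliminaries and Notation

For a client, put

$$
\Pi=I-\mu\mu^\top,\qquad \beta=\Pi\Sigma\mu/\rho^2,\qquad T=\Pi\Sigma\Pi/\rho^2.
$$

We have $\operatorname{tr}\Sigma=1-\rho^2$. For a unit vector $v\perp\mu$,

$$
2v^\top\Sigma\mu\le v^\top\Sigma v+\mu^\top\Sigma\mu\le1-\rho^2.
$$

Hence $\|\beta\|\le\kappa$.

**Lemma 4 (Moment expansions).** *With $q$ as in (1) and constants depending only on $r$,*

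$$
\begin{aligned}
\mathbb E[p\mid P]&=\mu-\big(\beta+\tfrac12(\operatorname{tr}T)\mu\big)/n+O(n^{-3/2}),\\
\mathbb E[\widehat\nu\mid P]&=(\operatorname{tr}T)/n+O(n^{-3/2}),\\
\mathbb E[q\mid P]&=\mu-\beta/n+O(n^{-3/2}).
\end{aligned}
$$

*Proof.* For $\|h\|\le2$,

$$
\operatorname{Norm}(m+h)=\mu+\frac{\Pi h}{\rho}-\frac{\langle\mu,h\rangle\Pi h}{\rho^2}-\frac{\|\Pi h\|^2}{2\rho^2}\mu+O(\|h\|^3).
$$

For $\|h\|\le r/4$ this is Taylor's formula in the span of $m$ and $h$, as in Lemma 7 of Anonymous (2027). Otherwise it holds because every term is bounded.

Take $h=\bar X-m$. Then $\mathbb Eh=0$ and $\mathbb Ehh^\top=\Sigma/n$, and expanding the fourth power gives $\mathbb E\|h\|^4=O(n^{-2})$. The first formula follows.

For the independent half-sample errors $h_a,h_b$, the same expansion gives

$$
1-\langle p^{(a)},p^{(b)}\rangle=\frac{\|\Pi(h_a-h_b)\|^2}{2\rho^2}+O(\|h_a\|^3+\|h_b\|^3).
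$$

The leading term has mean $n\operatorname{tr}T/(2n_an_b)$, which proves the second formula.

Finally, $\widehat\nu=O(\|h_a\|^2+\|h_b\|^2)$ and $\|p-\mu\|=O(\|h\|)$. Thus $\mathbb E[\widehat\nu(p-\mu)\mid P]=O(n^{-3/2})$, and the third formula follows from the first two. ∎

With $\xi=(\bar X-m)/\rho$, the radial–tangent term in Assumption 8 of Anonymous (2027) is exactly $\beta/n$. For a fixed client law and all $n$, that assumption thus requires $\beta=0$, so Theorem 1 does not conflict with the bound proved there.

**Chord laws.** Take $0<\rho_0<1$ and a unit vector $u\in\operatorname{span}(e_1,e_2)$. The line $\rho_0e_1+\mathbb Ru$ meets the sphere in two points. The *chord law* $\operatorname{Ch}(\rho_0,u)$ is the law on these points with mean $\rho_0e_1$. Its covariance is $(1-\rho_0^2)uu^\top$.

For a suitable $b$, it is the weak limit as $\Lambda\to\infty$ of the Fisher–Bingham laws with densities proportional to

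$$
\exp\{b\langle u,y\rangle-\Lambda\operatorname{dist}(y,\rho_0e_1+\mathbb Ru)^2\}. \tag{2}
$$

Indeed, reflection in $u^\perp$ shows that $b=0$ gives equal limiting weights, and varying $b$ gives any positive weights.

### A.2 Upper Bounds and the Prototype-Only Limit

Suppose that a bounded statistic $q$ satisfies $\mathbb E[q\mid P]=\mu+\delta(P)/n+O(n^{-3/2})$ with $\delta$ bounded. Write $\mathbb E\mu=ce$, where $e$ is a unit vector and $c=\sqrt{1-D}$. The U-statistic (1) has standard deviation $O(K^{-1/2})$ and bias

$$
1-\|\mathbb Eq\|^2-D=-\frac{2c}{n}\,\mathbb E\langle\delta,e\rangle+O(n^{-3/2}). \tag{3}
$$

Put $t=\langle\mu,e\rangle$, so that $\mathbb Et=c$.

**Upper bound with noise statistics.** Here $\delta=-\beta\perp\mu$, so $|\langle\delta,e\rangle|\le\kappa\sqrt{1-t^2}$. By concavity, the mean of this bound is at most $\kappa\sqrt D$. Equation (3) then bounds the absolute bias by $2\kappa\sqrt{D(1-D)}/n+O(n^{-3/2})$.

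**Upper bound without noise statistics.** We have

$$
-\big\langle\beta+\tfrac12(\operatorname{tr}T)\mu,\,e\big\rangle=\frac{\operatorname{tr}(\Sigma H)}{2\rho^2},\qquad
H=-\Pi e\mu^\top-\mu e^\top\Pi-t\Pi. \tag{4}
$$

The extreme eigenvalues of $H$ are $\lambda_\pm=(-t\pm\sqrt{4-3t^2})/2$. The remaining ones equal $-t$ and lie between them. Since $\lambda_-\le0\le\lambda_+$, the quantity (4) lies in $[\kappa\lambda_-,\kappa\lambda_+]$.

The choice $q=(1+\kappa/(2n))p$ therefore gives $|\langle\delta,e\rangle|\le\frac\kappa2\sqrt{4-3t^2}$. Concavity and (3) bound the absolute bias by $\kappa\sqrt{(1-D)(1+3D)}/n+O(n^{-3/2})$.

**Lemma 5 (Equal prototype laws).** *For each $D_0\in(0,1)$, there are two federations with the same law of $p$ and with dispersions $D_0+O(1/n)$ that differ by*

$$
2\kappa\sqrt{(1-D_0)(1+3D_0)}/n+O(n^{-3/2}).
$$

*Proof.* Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$. Put $c=\sqrt{1-D_0}$ and $e=c+i\sqrt{D_0}$. Let $u_\pm$ be the unit eigenvectors of $H$ at $\mu=e_1$ for $\lambda_\pm$, and let $P_\pm=\operatorname{Ch}(r,u_\pm)$. Neither eigenvector is parallel to $e_1$. The chords therefore miss the origin, and their prototypes $p_\pm$ are unit complex numbers.

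To draw a client of $\Phi_\pm$, rotate $P_\mp$ by an independent copy of $p_\pm$. Then reflect it in the axis $\mathbb Re$ with probability $1/2$. Before reflection, the prototype has the law of the independent product $p_+p_-$ in both federations, so the prototype laws agree. By Lemma 4 and (4),

$$
\mathbb E_{\Phi_\pm}\mu=\langle\mathbb Ep_\pm,e\rangle e=\big(c+\kappa\lambda_\pm/n+O(n^{-3/2})\big)e.
$$

The claim follows from $\lambda_+-\lambda_-=\sqrt{1+3D_0}$. ∎

If two federations give the same observations, every estimator has risk at least half their dispersion gap on one of them. Taking $D_0$ in the interior of $I$ proves the second limit in Theorem 1.

**Remark 6 (Subtraction).** Fix $D\in(0,1)$, with $c,e$ as in Lemma 5. Mix $\operatorname{Ch}(r,u)$ equally with its reflection in $\mathbb Re$. This federation has dispersion $D$, and Lemma 4 gives

$$
\widetilde D-N-D=\frac\kappa n\,u^\top\begin{pmatrix}0&2c\sqrt D\\2c\sqrt D&-2D\end{pmatrix}u+O(n^{-3/2}).
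$$

The least eigenvalue of this matrix is $-D-\sqrt{4D-3D^2}$.

### A.3 An Exact Identity That Generates Twins

Let $SO(3)$ act on $\mathbb R^3=\operatorname{span}(e_1,e_2,e_3)$ and fix the other coordinates. A *base law* is a law $Q$ on the sphere whose mean has norm greater than $r$ and which is invariant under sign changes of coordinates $4,\dots,d$.

For $\theta\in\mathbb R^3$, let $Q_\theta(dy)\propto e^{\langle\theta,y\rangle}Q(dy)$. Its mean $a(\theta)$ lies in $\mathbb R^3$, and its covariance is block diagonal. If $S$ is the $3\times3$ block, then $\partial_{\theta_i}a=Se_i$. Restrict $\theta$ to an open ball $\Theta$ around zero on which $\rho=\|a\|>r$, and put $\hat a=a/\rho$.

The client $P_{g,\theta}$ is the law of $gY$ for $Y\sim Q_\theta$. Its direction is $\mu=g\hat a$, and it is Fisher–Bingham whenever $Q$ is.

Write $[u]v=u\times v$, and define

$$
L_iF(g)=\frac{d}{d\omega}\Big|_{0}F(ge^{\omega[e_i]}),\qquad
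\mathcal A=\sum_{i=1}^3\hat a_iL_i,\qquad
\mathcal B=\frac1\rho\sum_{i=1}^3\partial_{\theta_i}L_i.
$$

The flow of $\mathcal A$ rotates the client around $\mu$ at unit speed. Each $L_i$ is skew-adjoint for Haar measure. With respect to $dg\,d\theta$, the adjoints are therefore $\mathcal A^*=-\mathcal A$ and $\mathcal B^*W=\sum_i\partial_{\theta_i}L_i(W/\rho)$.

**Lemma 7 (Twin construction).** *For $W\in C_c^\infty(SO(3)\times\Theta)$, put*

$$
\sigma=-\mathcal AW+n^{-1}\mathcal B^*W,\qquad Z=\tfrac12\|\sigma\|_{L^1}.
$$

*If $Z>0$, then $\sigma_+/Z$ and $\sigma_-/Z$ are probability densities, and the federations they define on the clients $P_{g,\theta}$ are twins at support $n$.*

*Proof.* Let $Y_1,\dots,Y_n$ be independent with law $Q_\theta$. Their Gram matrix $G$ is unchanged by $g$. For smooth $f$, set $F(g,\theta)=\mathbb E_\theta f(g\bar Y,G)$. The samples are bounded, so we may differentiate under the expectation.

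Let $y$ be the projection of $\bar Y$ onto $\mathbb R^3$. Rotations around $y$ fix $\bar Y$. For every sample, it follows that

$$
\sum_iy_i\,L_if(g\bar Y,G)=0.
$$

For any bounded statistic $U$, differentiating the tilted density gives

$$
\mathbb E_\theta[y_iU]=(a_i+n^{-1}\partial_{\theta_i})\mathbb E_\theta U.
$$

Take expectations in the first identity and divide by $\rho$. This yields the exact equation

$$
\mathcal AF+n^{-1}\mathcal BF=0. \tag{5}
$$

Integration by parts now gives $\int F\sigma=0$. The choice $f=1$ shows that $\sigma_+$ and $\sigma_-$ both have mass $Z$. General $f$ shows that they induce the same law of $(\bar X,G)$, and hence of $(p,G)$. ∎

The direction $\mu$ need not satisfy (5). We have $\mathcal A\mu=0$ and $\partial_{\theta_i}\hat a=(I-\hat a\hat a^\top)Se_i/\rho$. Symmetry of $S$ gives $\sum_ie_i\times Se_i=0$. Therefore

$$
\mathcal B\mu=\frac1{\rho^2}\,g\sum_ie_i\times\big(Se_i-\langle S\hat a,e_i\rangle\hat a\big)
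=\frac{g(\hat a\times S\hat a)}{\rho^2}=\mu\times\beta. \tag{6}
$$

### A.4 The Lower Bound with Gram Matrices

Fix a base law with $b_0=\|\beta(Q)\|>0$ and a unit vector $e\in\mathbb R^3$. Choose $c\in(0,1)$ with $1-c^2$ in the interior of $I$. For small $\eta>0$, choose two smooth functions:

- a function $\psi=\psi(\langle\mu,e\rangle,\theta)\ge0$ with $\int\psi\,dg\,d\theta=1$, supported where $|\langle\mu,e\rangle-c|\le\eta$ and $\|\theta\|\le\eta$;
- an odd nondecreasing function $\varsigma$ that equals the sign function outside $(-\eta,\eta)$.

Put $k=\langle\mu\times\beta,e\rangle$ and $W=\psi\,\varsigma(k)$. In this subsection, the constants in $O(\eta)$ depend on $Q$ and $c$.

The flow of $\mathcal A$ preserves the measure and $\psi$, and it has period $2\pi$. Along each orbit in the support of $\psi$, the function $k$ is a centered sinusoid with amplitude

$$
\|\beta\|\sqrt{1-\langle\mu,e\rangle^2}=b_0\sqrt{1-c^2}+O(\eta)>\eta.
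$$

Thus $\varsigma(k)$ has total variation $4$ on each such orbit. Also, $k\varsigma(k)$ is within $\eta$ of $|k|$. Averaging over orbits gives

$$
\|\mathcal AW\|_{L^1}=\frac2\pi,\qquad \int Wk=\frac2\pi b_0\sqrt{1-c^2}+O(\eta). \tag{7}
$$

By (6), $\int\langle\mu,e\rangle\sigma=n^{-1}\int Wk>0$. Hence $\sigma\ne0$, and Lemma 7 gives twins $\Phi_\pm$ for every $n$.

The function $W$ is invariant under left multiplication of $g$ by rotations around $e$. The operators commute with these rotations, so $\sigma$ is invariant as well. It follows that $\mathbb E_{\Phi_\pm}\mu=c_\pm e$, where

$$
|c_\pm-c|\le\eta,\qquad c_+-c_-=\frac1{nZ}\int Wk.
$$

For small $\eta$, both dispersions lie in $I$, and so

$$
n\,\mathfrak R_n^{\rm gram}(I)\ge\frac n2(c_+^2-c_-^2)\ge\frac{c-\eta}{Z}\int Wk. \tag{8}
$$

Since $W$ does not depend on $n$, the normalizer $Z$ is bounded in $n$. Taking $Q$ to be a chord law, which does not depend on $d$, proves the bound $c(r,I)/n$.

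By (7), $Z\to1/\pi$ as $n\to\infty$. Letting $n\to\infty$ and then $\eta\to0$ in (8) gives

$$
\liminf_n n\,\mathfrak R_n^{\rm gram}(I)\ge2b_0c\sqrt{1-c^2}.
$$

The law $\operatorname{Ch}(\rho_0,(e_1+e_2)/\sqrt2)$ has $b_0=(1-\rho_0^2)/(2\rho_0^2)$, which tends to $\kappa$ as $\rho_0\downarrow r$. The Fisher–Bingham base laws (2) approach the same value. Taking the supremum over $c$ completes the proof of Theorem 1. ∎

### A.5 Covariance Decomposition

By Lemma 4, $\mathbb E[p\mid P]=\mu+O(1/n)$, and the same holds for each half. For random vectors $U,V$, Cauchy–Schwarz gives

$$
\|\operatorname{Cov}(U,V)\|_{\rm nuc}\le\big(\operatorname{tr}\operatorname{Cov}U\cdot\operatorname{tr}\operatorname{Cov}V\big)^{1/2}.
$$

Hence every covariance or cross-covariance of these conditional means is within $O(\sqrt D/n+n^{-2})$ of $C$ in nuclear norm.

**Proof of Proposition 3.** The halves are independent given $P$, so their cross-covariance is that of their conditional means. This proves the first claim. For the second, Lemma 4 and $2/n-\frac12(1/n_a+1/n_b)=O(n^{-3})$ give $\mathbb E[q\mid P]=\mu+O(n^{-3/2})$. Apply (3) with $\delta=0$. ∎

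**Proof of Theorem 2(b).** The law of total covariance gives, uniformly in $\mathcal V$,

$$
\operatorname{tr}(\Pi_{\mathcal V}\operatorname{Cov}p)=\operatorname{tr}(\Pi_{\mathcal V}C)+N_{\mathcal V}+O(\sqrt D/n+n^{-2}), \tag{9}
$$

where $N_{\mathcal V}=\mathbb E\operatorname{tr}(\Pi_{\mathcal V}\operatorname{Cov}(p\mid P))$ lies in $[0,N_{\mathbb R^d}]$.

The fourth-moment bound gives $\Pr(p=0\mid P)=O(n^{-2})$. Lemma 4 then yields $N_{\mathbb R^d}=N+O(n^{-3/2})$, and therefore

$$
\widetilde D-N=D+O(\sqrt D/n+n^{-3/2}). \tag{10}
$$

Put $\lambda=s/(1-s)$. Along an admissible sequence, $N\asymp1/n$ and $\widetilde D-N=(\lambda+o(1))N$. Equation (10) first gives $D=O(1/n)$ and then $D/N\to\lambda$, for both twins.

Twins share $\operatorname{Cov}p$. By (9), their values of $\operatorname{tr}(\Pi_{\mathcal V}C)$ differ by at most $(1+o(1))N$. Their shares thus differ by at most $1/\lambda+o(1)$, and they always differ by at most $1$. ∎

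### A.6 Twins at the Noise Scale

We prove Theorem 2(a). Keep $\lambda=s/(1-s)$ and put $\lambda_0=\min\{\lambda,1\}$, so that $\lambda_0/\lambda=\alpha(s)$.

Fix $\rho_0\in(r,1)$ and $\tau^2=(1-\rho_0^2)/\rho_0^2$. Let $Q$ be the law (2) with $u=e_2$, $b=0$, and $\Lambda$ large. Its mean is a positive multiple of $e_1$. Identify $\operatorname{span}(e_2,e_3)$ with $\mathbb R^2$, and let $T_0$ be the corresponding block of $T(Q)$. As $\Lambda\to\infty$, we have $T_0\to\operatorname{diag}(\tau^2,0)$ and $\operatorname{tr}T(Q)\to\tau^2$.

**Step 1: Local coordinates.** For small $\theta$ and $x\in\mathbb R^2$, choose smooth families of rotations with $V(0)=A(0)=I$ and

$$
V(\theta)\hat a(\theta)=e_1,\qquad A(x)e_1=\sqrt{1-\|x\|^2}\,e_1+x.
$$

Write $g=A(x)R_\omega V(\theta)$, where $R_\omega=e^{\omega[e_1]}$. In the coordinates $(x,\omega,\theta)$,

$$
\mu=A(x)e_1,\qquad \mathcal A=\partial_\omega,\qquad dg\,d\theta=j(x)\,dx\,d\omega\,d\theta,
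$$

with $j$ smooth and positive. Normalize Haar measure so that $j(0)=1$.

In these coordinates, $\mathcal B^*$ is a second-order operator with smooth coefficients. Its part with two $x$-derivatives is

$$
W\longmapsto\rho^{-1}\sum_i(L_ix)^\top(\nabla_x^2W)(\partial_{\theta_i}x),
$$

where $\partial_{\theta_i}$ is taken at fixed $g$. Let $J$ be the restriction of $[e_1]$ to $\mathbb R^2$. At $x=0$ and $\theta=0$, we have $L_1x=0$ and, for $i=2,3$,

$$
L_ix=-R_\omega Je_i,\qquad \partial_{\theta_i}x=\rho R_\omega T_0e_i.
$$

Put $T_\omega=R_\omega T_0R_\omega^\top$, so that $T_\omega'=JT_\omega+T_\omega J^\top$. At these points, the part with two $x$-derivatives equals

$$
-\tfrac12\operatorname{tr}(T_\omega'\nabla_x^2W). \tag{11}
$$

**Step 2: Rescaling.** Let $U(z,\omega)$ be smooth and compactly supported. Let $\psi(\theta)$ be a smooth probability density with compact support near zero. Apply Lemma 7 to

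$$
W_n=\frac n{\tau^2}\,U(z,\omega)\psi(\theta),\qquad z=\frac{\sqrt n}{\tau}x.
$$

Let $\widetilde\sigma_n$ be the density of the resulting signed measure in the variables $(z,\omega,\theta)$. Each $x$-derivative contributes a factor $\sqrt n/\tau$. Uniformly on a fixed compact support, we therefore have

$$
\widetilde\sigma_n=\psi(\theta)\Big[-\partial_\omega U-\tfrac12\operatorname{tr}\big(\Xi(\omega,\theta)\nabla_z^2U\big)\Big]+O(n^{-1/2}). \tag{12}
$$

The constant depends on $Q,U,\psi$. The matrix $\Xi$ is continuous, and $\Xi(\omega,0)=T_\omega'/\tau^2$ by (11).

Take $\Lambda$ large and then the support of $\psi$ small. The bracket in (12) is then uniformly as close as we wish to

$$
\mathcal LU=-\partial_\omega U-\tfrac12\operatorname{tr}\big((v_\omega v_\omega^\top)'\nabla_z^2U\big),\qquad v_\omega=(\cos\omega,\sin\omega)^\top.
$$

**Step 3: A path of covariances.** Put $\omega_0=\frac12\arccos\lambda_0$, $\omega_1=\frac\pi2-\omega_0$, and $\ell=\sqrt{1-\lambda_0^2}$. For $\omega\in[\omega_0,\omega_1]$, define

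$$
\begin{aligned}
C_\omega&=\operatorname{diag}(0,\lambda)+v_{\omega_0}v_{\omega_0}^\top-v_\omega v_\omega^\top\\
&=\operatorname{diag}(0,\lambda-\lambda_0)+\frac12\begin{pmatrix}\lambda_0-\cos2\omega&\ell-\sin2\omega\\ \ell-\sin2\omega&\lambda_0+\cos2\omega\end{pmatrix}.
\end{aligned}
$$

The last summand has trace $\lambda_0>0$ and determinant $\frac12\ell(\sin2\omega-\ell)\ge0$. Hence $C_\omega$ is positive semidefinite along the whole path. Its endpoints are

$$
C_{\omega_0}=\operatorname{diag}(0,\lambda),\qquad C_{\omega_1}=\operatorname{diag}(\lambda_0,\lambda-\lambda_0).
$$

For small $\eta>0$, let $\gamma_\omega$ be the density of $\mathcal N(0,C_\omega+\eta I)$. The heat equation $\partial_\omega\gamma_\omega=\frac12\operatorname{tr}(C_\omega'\nabla^2\gamma_\omega)$ says exactly that $\mathcal L\gamma=0$.

Choose $\varphi\in C_c^\infty(\omega_0,\omega_1)$ that rises monotonically to $1$ within distance $\eta$ of $\omega_0$, stays at $1$, and falls monotonically to $0$ within distance $\eta$ of $\omega_1$. Then

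$$
\mathcal L(\varphi\gamma)=-\varphi'\gamma.
$$

The positive and negative parts of this function each have mass one. They are concentrated near $\omega_1$ and $\omega_0$, respectively.

**Step 4: Passage to the limit.** Write $\|f\|_*=\int(1+\|z\|^2)|f|$. Take $U=\varphi(\omega)\gamma_\omega(z)\zeta(z/\varrho)$, where $\zeta$ is smooth, compactly supported, and equal to $1$ near zero. Gaussian decay gives $\|\mathcal LU+\varphi'\gamma\|_*\to0$ as $\varrho\to\infty$.

Given $\eta$, choose first $\varrho$, then $\Lambda$, and then $\psi$. By (12) and Lemma 4, we can arrange that for all sufficiently large $n$,

$$
\|\widetilde\sigma_n+\varphi'\gamma\psi\|_*\le\eta,\qquad |nN-\tau^2|\le\eta,
$$

and that $\|\sqrt n(\mu-e_1)/\tau-z\|\le\eta$ on the support. Taking positive or negative parts does not increase distances in $\|\cdot\|_*$.

Now let $\eta=\eta_n\to0$ slowly enough. For each large $n$, Lemma 7 gives exact twins, since the approximations affect only our description of them. Their noise floor satisfies $nN\to\tau^2$. Their laws of $\sqrt n(\mu-e_1)/\tau$ converge weakly, together with second moments, to $\mathcal N(0,C_{\omega_1})$ and $\mathcal N(0,C_{\omega_0})$. Equivalently, they converge in quadratic Wasserstein distance.

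**Step 5: Spreading one axis.** Apply to each client an independent Haar-distributed orthogonal map $O$ that fixes $e_1$ and $e_2$. The message becomes $(Op,G)$, so the resulting federations $\Phi_n,\Phi'_n$ are still twins. Their clients are still Fisher–Bingham. The two limits become

$$
Y=\sqrt{\lambda_0}\,Z_1e_2+\sqrt{\lambda-\lambda_0}\,Z_2\xi,\qquad Y'=\sqrt\lambda\,Z_2\xi.
$$

Here $Z_1,Z_2$ are standard normal, $\xi$ is uniform on the unit sphere of $\{e_1,e_2\}^\perp$, and all three are independent.

Both limits have total variance $\lambda$, so $D/N\to\lambda$. By (10), the score tends to $s$, and the sequence is admissible. The shares of the line $\mathbb Re_2$ tend to $\lambda_0/\lambda=\alpha(s)$ and $0$.

The square root of the optimal quantization error is 1-Lipschitz in Wasserstein distance. The gains therefore converge to those of $Y$ and $Y'$.

For $Y$, optimal centers on $\mathbb Re_2$ give error $\lambda_0\varepsilon_M+\lambda-\lambda_0$. Its relative gain is thus at least $(1-\varepsilon_M)\alpha(s)$.

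For $Y'$, any $M$ centers lie in an affine subspace of dimension at most $M-1$, and the error is at least the variance orthogonal to that subspace. Every eigenvalue of $\operatorname{Cov}Y'$ is at most $\lambda/(d-2)$. Its relative gain is thus at most $(M-1)/(d-2)$. ∎
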